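\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title[A short proof of a total variation bound]{A short proof of a total variation bound for polynomial linear statistics of random matrices with a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adhikari, Jana and Saha bounded the total variation distance between a standard Gaussian variable and the normalised trace of a polynomial in $A\circ X$. Here $A$ is deterministic with non-negative entries, and $X$ is an i.i.d.\ or symmetric random matrix whose entries are symmetrically distributed, smooth Lipschitz functions of Gaussian variables. We give a short self-contained proof which uses neither a second order Poincar\'e inequality nor an operator norm estimate. For every fixed polynomial it yields their bound for all profiles. An example shows that their bound is false with a constant independent of the degree $k$. When the entries of $A$ are at most one, we prove it for all $k$ with an extra factor $K^{k-1}$. The constants then depend only on the Lipschitz constant and on the size of the coefficients relative to the leading one.
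\end{abstract}

\maketitle

\section{Introduction}
For an $n\times n$ matrix $Y$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a polynomial $P$, the sum
$$
\sum_{i=1}^nP(\lambda_i)=\Tr P(Y)
$$
is the \emph{linear eigenvalue statistic} with \emph{test function} $P$. This article concerns its Gaussian approximation when $Y=A\circ X$ is the entrywise product of a deterministic matrix $A=(a_{ij})$, $a_{ij}\ge0$, and a random matrix $X$. When the entries of $X$ have variance one, the variances of the entries of $Y$ form the matrix $A\circ A$, called the \emph{variance profile}.

Central limit theorems for linear statistics were obtained by the method of moments by Jonsson \cite{Jon} for Wishart matrices and by Sinai and Soshnikov \cite{SS} for Wigner matrices. Anderson and Zeitouni \cite{AZ} treated profiles sampled from a continuous function. For band matrices see \cite{LS} and \cite{Jana}. Chatterjee \cite{Cha} obtained bounds in total variation from Stein's method, through his second order Poincar\'e inequality. Vidotto \cite{Vid} refined that inequality and applied it to growing powers of Gaussian Wigner matrices. For i.i.d.\ matrices, Nourdin and Peccati \cite{NP10} combined estimates from Stein's method with the combinatorics of traces.

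The closest work to ours is that of Adhikari, Jana and Saha \cite[Theorem 1]{AJS}, who gave a total variation bound for an arbitrary profile. We recall it in \eqref{eq:AJS}. Their proof is the only one we know in this generality. It combines Chatterjee's inequality for matrices \cite[Theorem 3.1]{Cha}, the norm estimate of Bandeira and van Handel \cite[Corollary 3.5]{BvH}, a logarithmic Sobolev inequality and a concentration inequality.

In this article we prove the bound without these four results. We use only Stein's lemma and a Gaussian covariance identity, and we include the short proofs of both. The i.i.d.\ and symmetric cases are treated together, and the hypothesis of \cite{AJS} on second derivatives is not needed. For a fixed polynomial we obtain the bound of \cite{AJS} as it is stated there. For growing degree that statement is false in general, and we prove a corrected form of it.

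The article is arranged as follows. Section \ref{sec:main} contains the assumptions, the main theorem and the idea of the proof. Section \ref{sec:app} gives an application and the counterexample for growing degree. The theorem is proved in Section \ref{sec:proof}, and the two standard tools are proved in Section \ref{sec:appendix}.

\subsection{Notations}
\begin{enumerate}[(i)]
\item $Z$ is a standard Gaussian variable, and $\mu_p=\E Z^{2p}=1\cdot3\cdots(2p-1)$. Note that $\mu_p\ge p!\ge(p/e)^p$.
\item $d_{TV}(U,V)=\sup_B|\mathbf P(U\in B)-\mathbf P(V\in B)|$, where $B$ runs over Borel sets.
\item $[n]=\{1,\ldots,n\}$, and $I_k$ is the set of $k$-tuples of distinct elements of $[n]$.
\item To the matrix $A$ we associate the numbers
\begin{gather*}
a=\max_{i,j}a_{ij},\qquad b=\max_i\max\Big\{\sum_ja_{ij}^2,\ \sum_ja_{ji}^2\Big\},\\
b_n=\max\{b,\log n\},\qquad S_k=\sum_{I_k}a_{i_1i_2}^2a_{i_2i_3}^2\cdots a_{i_ki_1}^2.
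\end{gather*}
\item An \emph{edge} is an unordered pair $\{i,j\}$, possibly with $i=j$. A \emph{closed walk} of length $p\ge0$ is a sequence $\gamma=(i_0,\ldots,i_p)$ with $i_p=i_0$. For a matrix $H$ we write $H_\gamma=H_{i_0i_1}\cdots H_{i_{p-1}i_p}$. An empty product equals one.
\end{enumerate}

\section{Main result}\label{sec:main}
Let $P_k(x)=\sum_{r=0}^kd_rx^r$ be a real polynomial of degree $k\ge1$, with $|d_r|\le\tau$ for $1\le r\le k$. Put
$$
W=\Tr P_k(A\circ X),\qquad\sigma^2=\var(W),\qquad\CZ_k=\frac{W-\E W}{\sigma}.
$$
In the \emph{i.i.d.\ case}, all entries of $X$ are independent copies of a random variable $\xi$. In the \emph{symmetric case}, $A$ and $X$ are symmetric and the $X_{ij}$ with $i\le j$ are independent copies of $\xi$. We assume throughout that
\begin{equation}\label{eq:law}
\xi\overset{d}{=}-\xi,\qquad\E\xi^2=1,\qquad\xi=u(Z)\ \text{ with }u\in C^1(\R),\ |u'|\le c_1.
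\end{equation}
In \cite{AJS} the law of $\xi$ must belong to Chatterjee's class $\mathcal L(c_1,c_2)$, which means that in addition $u\in C^2(\R)$ and $|u''|\le c_2$. The bound stated in \cite[Theorem 1]{AJS} is
\begin{equation}\label{eq:AJS}
d_{TV}(\CZ_k,Z)\lesssim\frac{a^2k^5\sqrt n\,b_n^{k-1}}{S_k},
\end{equation}
where $\lesssim$ hides a constant independent of $n$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:law}, and let $A$ have non-negative entries and $S_k>0$. Put $C=60c_1^6\tau^2/d_k^2$ and $K=400c_1^2$. In both the i.i.d.\ and the symmetric case,
\begin{equation}\label{eq:main}
d_{TV}(\CZ_k,Z)\le C\,\frac{a^2k^5\sqrt n\,\beta^{k-1}}{S_k},
\qquad\beta=\max\{1,\,200c_1^2(b+ka^2)\}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item One may replace $\beta$ by $Kkb_n$. In particular, for every fixed polynomial, \eqref{eq:AJS} holds with a constant independent of $n$ and $A$.
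\item If $a\le1$, one may replace $\beta$ by $Kb_n$, with no restriction on $k$.
\end{enumerate}
\end{theorem}

In \cite{AJS}, the bound \eqref{eq:AJS} is also used with $k$ depending on $n$. In that generality it fails, even for Gaussian entries and $P_k(x)=x^k$. Example \ref{ex:counter} shows that neither the factor $K$ nor the condition $a\le1$ can be omitted from (ii). Both are already present in the norm estimate \cite[Lemma 19]{AJS}. That lemma assumes $a\le1$ and bounds $\|A\circ X\|$ by a constant multiple of $\sqrt{b_n}$. The constant is then dropped before the norm is raised to a power of order $k$.

The proof starts as in \cite[Section 1.2]{Cha} (see also \cite{NP09}). Stein's method reduces the problem to the variance of an inner product $T$ of two gradients of $W$. The second order Poincar\'e inequality bounds this variance by differentiating again, and this is where $c_2$ and the operator norm enter. We observe instead that $T$ is itself a sum over closed walks of length $p\le2k-2$. Two walks can be correlated only if they meet, and two closed walks that meet form one closed walk of length $2p$. Thus $\var(T)$ is bounded by ordinary trace moments $\E\Tr H^{2p}$ of a symmetric matrix $H$.

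For fixed $k$ these moments are estimated by the classical spanning tree argument. To follow the dependence on $k$ we borrow the comparison with a small Wigner matrix from \cite[Proposition 2.1]{BvH}, and prove the version we need. As in \cite[Theorem 4.2]{Cha} and \cite[Lemma 15]{AJS}, we bound $\sigma^2$ from below by keeping only the cycles with distinct vertices. We do this by orthogonality, which allows the coefficients of $P_k$ to have either sign.

\section{Applications and limitations of Theorem \ref{thm:main}}\label{sec:app}
One corollary covers several of the profiles considered in \cite{AJS}.

\begin{corollary}\label{cor:blocks}
In the setting of Theorem \ref{thm:main}, let $a\le1$, and let $c_1$ and $\tau/|d_k|$ stay bounded as $n\to\infty$. Fix $c\in(0,1)$. Suppose that $[n]$ contains $q$ disjoint sets of size $m\ge k$, that $a_{ij}\ge c$ whenever $i$ and $j$ lie in the same set, and that $qm\ge cn$ and $b\le m/c$. If $k=o(\log n)$, then $d_{TV}(\CZ_k,Z)\to0$.
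\end{corollary}

\begin{proof}
We have $\beta\le Km/c$ and
$$
S_k\ge qc^{2k}m(m-1)\cdots(m-k+1)\ge qc^{2k}(m/e)^k\ge c^{2k+1}e^{-k}nm^{k-1}.
$$
So \eqref{eq:main} gives $d_{TV}(\CZ_k,Z)\le e^{O(k)}/\sqrt n$.
\end{proof}

The case $q=1$ includes separable profiles bounded away from zero, and profiles with a diagonal block of ones whose size is of order $n$. Taking the sets to be intervals gives band matrices of any band width $m$ with $k\le m\le n$. The condition $m\ge\log n$ of \cite[Corollary 6]{AJS} is not needed. We do not obtain the polynomially growing degrees of \cite[Corollaries 5, 6 and 8]{AJS}. These are derived there from \eqref{eq:AJS} with a constant independent of $k$, and we now show that no such constant exists.

\begin{example}\label{ex:counter}
Let $\xi=Z$ and $P_k(x)=x^k$, in either the i.i.d.\ or the symmetric case, and let $k\to\infty$ through odd integers. Put $n=1+qk^2$ and $\ell=\log n$. Let $A$ be block diagonal, with one $1\times1$ block $a_{11}=\alpha$ and $q$ blocks of size $k^2\times k^2$ whose entries all equal $\sqrt\ell/k$. We consider two choices:
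$$
\text{(A)}\quad q=k^{20},\ \alpha=1;\qquad\qquad
\text{(B)}\quad q=\lceil k^{k/4}\rceil,\ \alpha=\sqrt\ell.
$$
For large $k$ we have $a=\alpha\le\sqrt\ell$, $b_n=\ell$ and $S_k=q\ell^k\prod_{j=0}^{k-1}(1-j/k^2)\ge q\ell^k/2$. The right side of \eqref{eq:AJS} is therefore at most $3k^6/\sqrt q$. In (A) this tends to zero, and $a=1$. In (B) it tends to zero even after multiplication by $D^k$, for any constant $D$.

We claim that nevertheless $d_{TV}(\CZ_k,Z)\to1$. Write $W=\alpha^kX_{11}^k+R$, where $R$ comes from the $q$ large blocks. The two terms are independent, and they are centred because $k$ is odd. Hence $\sigma^2\ge\alpha^{2k}\mu_k\ge(\alpha^2k/e)^k$, and
$$
|\alpha^kX_{11}^k|/\sigma\le\big(|X_{11}|\sqrt{e/k}\big)^k\to0\quad\text{in probability}.
$$
Let $H$ be the matrix of Lemma \ref{lem:moment} below, for the profile $A$ with $a_{11}$ replaced by zero. That lemma gives
$$
\E R^2\le\E(\Tr H^k)^2\le n\,\E\Tr H^{2k}\le n^2(300\ell)^k.
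$$
The first step is an equality in the symmetric case. In the i.i.d.\ case it holds term by term, since $0\le\E Z^r\,\E Z^s\le\E Z^{r+s}$. Thus
$$
\frac{\E R^2}{\sigma^2}\le n^2\Big(\frac{300e\ell}{\alpha^2k}\Big)^k,
$$
which tends to zero in both (A) and (B). So $\CZ_k\to0$ in probability, and the claim follows.
\end{example}

\begin{remark}
The constant must also depend on $d_k$. Fix $k\ge2$ and a non-Gaussian $\xi$. Let $a_{ii}=0$ for $i\ge2$, and let all other entries of $A$ equal one. The right side of \eqref{eq:AJS} is then $O(n^{-1/2})$. But for $P_k(x)=x+d_kx^k$ and any fixed $n$, we have $\CZ_k\to X_{11}$ as $d_k\to0$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminary lemmas}
The following two standard facts are proved in Section \ref{sec:appendix}.

\begin{result}[Stein's lemma \cite{Stein}]\label{re:stein}
If $\E V^2<\infty$, then
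$$
d_{TV}(V,Z)\le\sup\big\{|\E[\varphi'(V)-V\varphi(V)]|:\ \varphi\in C^1(\R),\ |\varphi'|\le2\big\}.
$$
\end{result}

\begin{result}[Covariance identity; see {\cite[Section 1.2]{Cha}}]\label{re:cov}
Let $G,G'$ be independent standard Gaussian vectors in $\R^N$, and put $G^t=tG+\sqrt{1-t^2}\,G'$. If $F_1,F_2\in C^1(\R^N)$ have gradients of at most polynomial growth, then
$$
\cov(F_1(G),F_2(G))=\int_0^1\E\langle\nabla F_1(G),\nabla F_2(G^t)\rangle\,dt.
$$
\end{result}

Suppose that $F\in C^1(\R^N)$, $\E F(G)=0$ and $|\nabla F|\le L$. The choice $F_1=F^{2p-1}$, $F_2=F$ gives $\E F(G)^{2p}\le(2p-1)L^2\,\E F(G)^{2p-2}$, and so
\begin{equation}\label{eq:subg}
\E F(G)^{2p}\le\mu_pL^{2p}.
\end{equation}
With $F=u$ and $p=1$ this shows that $c_1\ge1$.

\begin{lemma}\label{lem:variance}
Under the assumptions of Theorem \ref{thm:main}, $\sigma^2\ge d_k^2S_k/(5c_1^4)$.
\end{lemma}

\begin{proof}
Leave aside for the moment the symmetric case with $k=2$. For each tuple in $I_k$, the monomial $M=X_{i_1i_2}\cdots X_{i_ki_1}$ is then a product of $k$ independent centred variables of variance one. Any other monomial of degree at most $k$ misses one of these variables, and so is orthogonal to $M$. Hence the distinct monomials $M$ are centred and orthonormal, and $\E[WM]$ is the coefficient of $M$ in $W$. This coefficient is $d_k$ times the sum of $a_{i_1i_2}\cdots a_{i_ki_1}$ over the tuples that give $M$. These products are non-negative, so Bessel's inequality gives $\sigma^2\ge\sum_M(\E[WM])^2\ge d_k^2S_k$.

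In the symmetric case with $k=2$, $W$ is the sum of $2d_2\sum_{i<j}a_{ij}^2X_{ij}^2$ and a function of the diagonal of $X$. Therefore $\sigma^2\ge2\nu d_2^2S_2$, where $\nu=\var(\xi^2)$. By Result \ref{re:cov},
$$
2-\nu=\cov(3\xi-\xi^3,\xi)\le3c_1^2\,\E|1-\xi^2|\le3c_1^2\sqrt\nu.
$$
Thus $\nu\ge1$ or $3c_1^2\sqrt\nu\ge1$. In either case $\nu\ge1/(9c_1^4)$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $H$ be the symmetric matrix with entries $h_{ij}\xi_{ij}$, where $h_{ij}=\max\{a_{ij},a_{ji}\}$ and the $\xi_{ij}=\xi_{ji}$, $i\le j$, are independent copies of $\xi$. For every integer $p\ge0$,
$$
\E\Tr H^{2p}\le n\big(100c_1^2(2b+pa^2)\big)^p.
$$
\end{lemma}

\begin{proof}
We may assume $p\ge1$. Put $\rho=2b+pa^2$ and $h=(h_{ij})$. We have
$$
\E\Tr H^{2p}=\sum_\gamma h_\gamma\prod_e\E\xi^{m_e},
$$
where $\gamma$ runs over the closed walks of length $2p$ in $[n]$, and $m_e$ is the number of steps of $\gamma$ along the edge $e$. The \emph{shape} of $\gamma$ is the walk obtained by renaming its vertices $1,2,\ldots$ in order of appearance. The weight $\prod_e\E\xi^{m_e}$ is non-negative, depends only on the shape, and vanishes unless all $m_e$ are even.

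Fix a shape with $v$ vertices and all $m_e$ even. The edges by which new vertices are first reached form a tree with $v-1$ edges, each used at least twice. In particular $v\le p+1$. In $h_\gamma$, keep two factors for each edge of the tree and bound the other factors by $a$. Now sum over the vertices in reverse order of appearance, using $\sum_jh_{ij}^2\le2b$. This gives
\begin{equation}\label{eq:shape}
\sum_{\gamma\text{ of this shape}}h_\gamma\le n(2b)^{v-1}a^{2(p-v+1)}\le n(\rho/p)^p\,p^{v-1}.
\end{equation}
(This already bounds $\E\Tr H^{2p}$ by $nb^p$ times a constant depending on $p$ and $c_1$, which is enough for a fixed polynomial.)

There are $2p(2p-1)\cdots(2p-v+1)\ge p^{v-1}$ walks of the same shape in $[2p]$. Summing \eqref{eq:shape} over the shapes with their weights, we get
$$
\E\Tr H^{2p}\le n(\rho/p)^p\,\E\Tr\Xi^{2p},
$$
where $\Xi$ is a $2p\times2p$ symmetric matrix with independent copies of $\xi$ on and above the diagonal. Let $x,y$ be standard Gaussian vectors in $\R^{2p}$, independent of each other and of $\Xi$. Then
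$$
\mu_p^2\,\E\Tr\Xi^{2p}\le\mu_p\,\E|\Xi y|^{2p}=\E\langle x,\Xi y\rangle^{2p}
\le\mu_p(2c_1^2)^p\big(\E|x|^{2p}\big)^2.
$$
For the first inequality, diagonalise $\Xi$ and use $(\sum\lambda_i^2y_i^2)^p\ge\sum\lambda_i^{2p}y_i^{2p}$. The last one is \eqref{eq:subg} for fixed $x$ and $y$, with $L^2=2c_1^2|x|^2|y|^2$. Finally, $\E|x|^{2p}=\prod_{j=0}^{p-1}(2p+2j)\le(4p)^p$ and $\mu_p\ge(p/e)^p$. Hence $\E\Tr\Xi^{2p}\le(32ec_1^2p)^p\le(100c_1^2p)^p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first reduce the problem to a variance, and then bound that variance by trace moments.

\smallskip\noindent\emph{Step 1: reduction to a variance.}
Let $G$ be a standard Gaussian vector with one coordinate $G_{ij}$ for each independent entry of $X$. In the symmetric case set $G_{ji}=G_{ij}$. Let $G'$ and $G^t$ be as in Result \ref{re:cov}. In both cases attach a uniform random sign $\varepsilon_{ij}=\varepsilon_{ji}$ to each edge, independently of everything else. Put
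$$
Y_{ij}=a_{ij}\varepsilon_{ij}u(G_{ij}),\qquad\widetilde Y_{ij}=a_{ij}\varepsilon_{ij}u(G^t_{ij}).
$$
Since $\xi$ is symmetric, $Y$ has the law of $A\circ X$ for every fixed value of $\varepsilon$. So we may take $W=\Tr P_k(Y)=:F_\varepsilon(G)$, and then $\E[\CZ_k\mid\varepsilon]=0$. Define
$$
T_t=\langle\nabla F_\varepsilon(G),\nabla F_\varepsilon(G^t)\rangle.
$$
Let $\varphi\in C^1(\R)$ with $|\varphi'|\le2$. Applying Result \ref{re:cov} for fixed $\varepsilon$ and averaging over $\varepsilon$, we get
$$
\E[\CZ_k\varphi(\CZ_k)]=\frac1{\sigma^2}\int_0^1\E[\varphi'(\CZ_k)T_t]\,dt.
$$
The choice $\varphi(x)=x$ gives $\int_0^1\E T_t\,dt=\sigma^2$. Therefore
$$
\E[\CZ_k\varphi(\CZ_k)-\varphi'(\CZ_k)]=\frac1{\sigma^2}\int_0^1\E[\varphi'(\CZ_k)(T_t-\E T_t)]\,dt,
$$
and Result \ref{re:stein} yields
\begin{equation}\label{eq:stein}
d_{TV}(\CZ_k,Z)\le\frac2{\sigma^2}\sup_{0\le t\le1}\sqrt{\var(T_t)}.
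\end{equation}

\smallskip\noindent\emph{Step 2: comparison with a trace moment.}
Fix $t$. The derivative of $\Tr P_k(Y)$ with respect to the entry $Y_{ji}$ is $P_k'(Y)_{ij}$. By the chain rule,
$$
T_t=\sum_{i,j}\theta_{ij}\,P_k'(Y)_{ij}\,P_k'(\widetilde Y)_{ij},\qquad
\theta_{ij}=\kappa_{ij}\,a_{ji}^2\,u'(G_{ji})\,u'(G^t_{ji}).
$$
Here $\kappa_{ij}=2$ for $i\ne j$ in the symmetric case, and $\kappa_{ij}=1$ otherwise. Note that $|\theta_{ij}|\le2c_1^2a^2$ and that $\theta_{ij}$ does not depend on the signs. Expanding $P_k'$, we write $T_t$ as a linear combination of the variables
$$
T^{r,s}=\sum_{i,j}\theta_{ij}(Y^r)_{ij}(\widetilde Y^s)_{ij},\qquad0\le r,s\le k-1.
$$
The absolute values of the coefficients add up to $(\sum_rr|d_r|)^2\le\tau^2k^4$.

Fix $r,s$ and put $p=r+s$. Two walks from $i$ to $j$, the second one read backwards, form a closed walk. Hence $T^{r,s}=\sum_\gamma U_\gamma$, where $\gamma=(i_0,\ldots,i_p)$ runs over the closed walks of length $p$ and
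$$
U_\gamma=\theta_{i_0i_r}\prod_{l=1}^rY_{i_{l-1}i_l}\prod_{l=r+1}^p\widetilde Y_{i_li_{l-1}}.
$$
If $\gamma$ and $\gamma'$ have no vertex in common, then $U_\gamma$ and $U_{\gamma'}$ are independent. We claim that for all $\gamma,\gamma'$, with $H$ as in Lemma \ref{lem:moment},
\begin{equation}\label{eq:domination}
|\cov(U_\gamma,U_{\gamma'})|\le8c_1^4a^4\,\E[H_\gamma H_{\gamma'}].
\end{equation}
Let $m_e$ be the total number of steps of $\gamma$ and $\gamma'$ along the edge $e$, so that $\E[H_\gamma H_{\gamma'}]=\prod_eh_e^{m_e}\E\xi^{m_e}\ge0$. If some $m_e$ is odd, reversing the sign $\varepsilon_e$ changes the sign of exactly one of $U_\gamma$ and $U_{\gamma'}$, so their covariance is zero. Suppose that all $m_e$ are even, and bound the two factors $\theta$ by $2c_1^2a^2$. Each remaining factor belongs to an edge $e$, and its absolute value is at most $h_e$ times a variable distributed as $|\xi|$. Different edges are independent. H\"older's inequality on each edge therefore shows that both $\E|U_\gamma U_{\gamma'}|$ and $\E|U_\gamma|\,\E|U_{\gamma'}|$ are at most $4c_1^4a^4\prod_eh_e^{m_e}\E|\xi|^{m_e}$. This proves \eqref{eq:domination}.

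If $\gamma$ and $\gamma'$ have a common vertex, then $i_l=i'_{l'}$ for one of $(p+1)^2$ pairs $(l,l')$. For a given pair, rotating both walks to start at this vertex gives
$$
\sum_{\gamma,\gamma':\ i_l=i'_{l'}}H_\gamma H_{\gamma'}=\sum_i\big((H^p)_{ii}\big)^2\le\Tr H^{2p}.
$$
Now sum \eqref{eq:domination} over the pairs of walks that meet. Since $p\le2k-2$ and $\beta\ge1$, Lemma \ref{lem:moment} gives
$$
\var(T^{r,s})\le8c_1^4a^4(p+1)^2\,\E\Tr H^{2p}\le32c_1^4a^4k^2n\beta^{2k-2}.
$$
By the triangle inequality in $L^2$,
$$
\sqrt{\var(T_t)}\le6c_1^2\tau^2a^2k^5\sqrt n\,\beta^{k-1}.
$$
Inserting this and Lemma \ref{lem:variance} into \eqref{eq:stein} proves \eqref{eq:main}.

\smallskip\noindent\emph{Step 3: statements (i) and (ii).}
There is nothing to prove for $k=1$. Let $k\ge2$. Then $S_k>0$ forces $n\ge2$, so $Kb_n\ge1$. Since $a^2\le b\le b_n$, we have $\beta\le Kkb_n$, which is (i).

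If $a\le1$ and $k\le\log n$, then $b+ka^2\le2b_n$, so $\beta\le Kb_n$. If $k>\log n$, the bound in (ii) holds because it is at least one. Indeed, bounding $a_{i_ki_1}$ by $a$ and summing over $i_k,\ldots,i_1$ in turn gives $S_k\le na^2b^{k-1}$. So that bound is at least $K^{k-1}/\sqrt n\ge e^{k/2}/\sqrt n\ge1$. \qed

\section{Appendix}\label{sec:appendix}
For completeness we recall the usual proofs of the two standard facts.

\begin{proof}[Proof of Result \ref{re:stein}]
The distance $d_{TV}(V,Z)$ is the supremum of $|\E\psi(V)-\E\psi(Z)|$ over continuous $\psi:\R\to[0,1]$. Given $\psi$, put $\psi_0=\psi-\E\psi(Z)$ and
$$
\varphi(x)=e^{x^2/2}\int_{-\infty}^x\psi_0(y)e^{-y^2/2}\,dy=-e^{x^2/2}\int_x^\infty\psi_0(y)e^{-y^2/2}\,dy.
$$
Then $\varphi'(x)-x\varphi(x)=\psi_0(x)$. Since $|\psi_0|\le1$, we have
$$
|x\varphi(x)|\le e^{x^2/2}\int_{|x|}^\infty ye^{-y^2/2}\,dy=1,
$$
and hence $|\varphi'|\le2$.
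\end{proof}

\begin{proof}[Proof of Result \ref{re:cov}]
The function $f(t)=\E[F_1(G)F_2(G^t)]$ is continuous on $[0,1]$, and the covariance equals $f(1)-f(0)$. For $t<1$ put $V=\sqrt{1-t^2}\,G-tG'$. This is a standard Gaussian vector independent of $G^t$, and $G=tG^t+\sqrt{1-t^2}\,V$. Gaussian integration by parts in $V$ gives
$$
f'(t)=\frac{\E\big[F_1\big(tG^t+\sqrt{1-t^2}\,V\big)\langle V,\nabla F_2(G^t)\rangle\big]}{\sqrt{1-t^2}}
=\E\langle\nabla F_1(G),\nabla F_2(G^t)\rangle.
$$
It remains to integrate over $t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AJS} K. Adhikari, I. Jana and K. Saha, \emph{Linear eigenvalue statistics of random matrices with a variance profile}, arXiv:1901.09404. All references are to the version of January 2019.

\bibitem{AZ} G. W. Anderson and O. Zeitouni, \emph{A CLT for a band matrix model}, Probab. Theory Related Fields \textbf{134} (2006), 283--338.

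\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. \textbf{44} (2016), 2479--2506.

\bibitem{Cha} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{Jana} I. Jana, \emph{CLT for non-Hermitian random band matrices with variance profiles}, arXiv:1904.11098.

\bibitem{Jon} D. Jonsson, \emph{Some limit theorems for the eigenvalues of a sample covariance matrix}, J. Multivariate Anal. \textbf{12} (1982), 1--38.

\bibitem{LS} L. Li and A. Soshnikov, \emph{Central limit theorem for linear statistics of eigenvalues of band random matrices}, arXiv:1304.6744.

\bibitem{NP09} I. Nourdin and G. Peccati, \emph{Stein's method on Wiener chaos}, Probab. Theory Related Fields \textbf{145} (2009), 75--118.

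\bibitem{NP10} I. Nourdin and G. Peccati, \emph{Universal Gaussian fluctuations of non-Hermitian matrix ensembles: from weak convergence to almost sure CLTs}, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{7} (2010), 341--375.

\bibitem{SS} Ya. Sinai and A. Soshnikov, \emph{Central limit theorem for traces of large random symmetric matrices with independent matrix elements}, Bol. Soc. Brasil. Mat. \textbf{29} (1998), 1--24.

\bibitem{Stein} C. Stein, \emph{Approximate computation of expectations}, IMS Lecture Notes--Monograph Series, vol. 7, Institute of Mathematical Statistics, Hayward, CA, 1986.

\bibitem{Vid} A. Vidotto, \emph{An improved second order Poincar\'e inequality for functionals of Gaussian fields}, arXiv:1706.06985.
\end{thebibliography}

\end{document}
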